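# Which Markov Machine Should Be Sampled? Exact Optimal Policies for N Identical Machines, With Reports or at Light Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time-slotted system in which a server samples $N$ identical Markov machines and assigns to them the jobs of a single unbuffered stream. A free machine takes an internal job with probability $q$, an internal job ends with probability $q_0$, and $q+q_0<1$. An accepted job changes the state of its machine. We seek the jointly optimal sampling and assignment policy for two kinds of machines.

A *reporting* machine, once sampled free, reports its changes until its next internal job, and can receive jobs only during that period. Here we prove that round-robin sampling with immediate assignment makes the number of accepted jobs stochastically largest at every time. This holds for every $N$, every geometric service time, and every exogenous pattern of jobs and sampling opportunities.

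A *silent* machine volunteers no information. Here we assume that all jobs end with probability $q_0$, and that a slot carries a job with probability $a$ and a sample otherwise. We prove that assigning to the machine most likely to be free, and sampling the second most likely, is optimal for every $N$ and every horizon if $qq_0\ge 2(q+4a)^2$. For slow machines and large $N$, this fails if $qq_0<(q+a)(2q+a)$. At $a=0$ the two conditions meet. We thereby prove the probe-second-best conjecture of Johnston, Keslassy and Modiano for every finite number of positively correlated channels whose stationary ON probability is at least $2/3$.

## I. Introduction

The tracking of Markov sources has been studied under many freshness and error metrics, e.g., [1]–[3]. Banerjee and Ulukus [4] gave tracking a purpose: the source is a machine, the monitor uses its estimate to assign jobs, and an accepted job alters the dynamics of the source. They proved that a threshold sampling policy is optimal for one machine.

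Later works allocate sampling rates among machines with separate job streams [5], optimize submission times for one machine [6], and give sufficient stability conditions for one machine with queues [7]. In [8], machines share a job stream, but jobs do not alter them, and the proposed policy comes from a relaxation. A shared job stream is left as future work in [5], and the joint optimization of sampling and submission in [6].

With a shared stream, the server must decide *which* machine to sample. This is a restless, partially observed control problem, and the closest exact results concern ON/OFF channels, whose dynamics are unaffected by use. If the sensed channel must be the one used, the myopic policy has a round-robin form [9], and is optimal for any number of identical, positively correlated channels [10]. Johnston, Keslassy and Modiano [11] let the two channels differ. They introduced the policy that probes the second-best channel, proved it optimal for three channels, and conjectured its optimality in general. Conditions for its optimality are also studied in [12].

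In this work, we solve the shared-stream problem exactly, for any number of identical, positively correlated machines, in two settings.

- For reporting machines, round robin is optimal in the stochastic order, at every load and for every service rate (Theorem 1). The policy needs none of the transition probabilities.
- For silent machines with a common service rate and Bernoulli arrivals, the second-best policy is optimal when $qq_0\ge2(q+4a)^2$ (Theorem 2). This requires a light load and machines that are free at least two thirds of the time when left alone. The condition is sharp at $a=0$, and for slow machines it locates the critical load within a factor of six (Theorem 3).

Both proofs evaluate a list policy and interchange adjacent entries, a method that we take from [10]. Theorem 1 needs additional inequalities that compare free machines with machines serving a job. For Theorem 2, the interchange inequality is false for general parameters and asymptotically tight at $q_0=2q$, $a=0$. We prove it with a potential function that does not depend on $N$. To the best of our knowledge, these results are new. Unequal machines, job buffers, and the optimal policy for silent machines outside the above region remain open.

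## II. System Model and Problem Formulation

Each of $N$ machines is free, internally busy, or externally busy, i.e., serving a job from the server. At the end of each slot the machines make independent transitions:

- a free machine becomes internally busy with probability $q>0$;
- an internally busy machine becomes free with probability $q_0>0$;
- an externally busy machine becomes free with probability $q_1$, and internally busy with probability $q_2\le q$.

We assume $\lambda=1-q-q_0>0$ and write $\pi=q_0/(q+q_0)$. The machine of [4] has $q_0=q$ and $q_2=0$. A free machine that receives a job becomes externally busy at once. A job that is not accepted on arrival is lost. The initial states are independent, with known distributions. Policies may be randomized and history dependent.

**Reporting machines.** A machine is either *attached* or *hidden*. The server knows the states of the attached machines. A hidden machine is free or internally busy, and becomes attached when it is sampled and found free. An attached machine becomes hidden when it turns internally busy, and the server is told so. The server may assign a job to an attached free machine or reject it.

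Before its transition, each slot contains an arbitrary finite sequence of job arrivals and sampling opportunities. This schedule is independent of the machines and of the server's actions, and may be known in advance. Placing $N$ jobs in every slot models a server that always has work, as in [4]. The goal is to maximize the number of accepted jobs.

**Silent machines.** Here $N\ge3$, $q_1=q_0$ and $q_2=0$, so the two busy states can be merged. The server contacts one machine per slot. With probability $a$, independently across slots, a job arrives and must be sent to some machine. It is dropped if that machine is busy, and there is no feedback. With probability $\bar a=1-a$, the server samples one machine.

Let $y_i$ be the conditional probability that machine $i$ is busy at the start of a slot. Without loss of generality, the server then chooses the machine $i(t)$ that would receive a job and the machine that would be sampled otherwise. Over $n$ slots we minimize

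$$\mathbb E\sum_{t=1}^n y_{i(t)}(t). \tag{1}$$

For $a>0$, this is the expected number of drops divided by $a$. For $a=0$, it is the outage of the selected machine. We take the initial $y_i$ in $[q,1]$, which contains the stationary value $1-\pi$ and every value that can follow a transition.

## III. Optimal Policy

### A. Reporting Machines

The *round-robin policy* keeps the hidden machines in a list, initially in decreasing order of their probability of being free. It samples the head of the list. A machine that is sampled busy, or that becomes hidden, goes to the tail. A job is accepted whenever an attached machine is free.

Fix a schedule, a final time, and a nondecreasing function $\varphi$. Let $x=(d,k,e)$ count the accepted jobs, the attached free machines and the externally busy machines, and put

$$x^F=(d,k+1,e),\qquad x^E=(d+1,k,e+1).$$

Write the true states of the listed machines as a word $r$ over $\{\mathsf f,\mathsf b\}$, for free and busy. At any point of the schedule, let $\Phi(x;r)$ be the expected final value of $\varphi(d)$ under round robin. It is nondecreasing in $d$, since the policy ignores $d$. The next lemma compares such configurations.

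**Lemma 1.** *At every point of the schedule, for all $x,r,r'$,*

$$\Phi(x;r\,\mathsf{fb}\,r')\ge\Phi(x;r\,\mathsf{bf}\,r'),\tag{2}$$
$$\Phi(x;r\,\mathsf f\,r')\ge\Phi(x;r\,\mathsf b\,r'),\tag{3}$$
$$\Phi(x^F;r)\ge\Phi(x;\mathsf f\,r),\tag{4}$$
$$\Phi(x^F;\mathsf b\,r)\ge\Phi(x;\mathsf f\,r\,\mathsf b),\tag{5}$$
$$\Phi(x^E;r)\ge\Phi(x^F;r).\tag{6}$$

**Proof:** All five hold at the final time. We assume them just after an event and prove them just before it. Note that (2)–(4) imply

$$\Phi(x^F;r)\ge\Phi(x;r\,\mathsf b).\tag{7}$$

*A job arrives.* If $k\ge1$, both sides accept it, and each inequality reduces to itself with a new $x$. Let $k=0$. Then (2) and (3) are unaffected. In (4) and (5), $x^F$ becomes $x^E$ on the left, and we apply (6) first. In (6), the two sides become equal.

*A sample is taken.* Inequality (6) reduces to itself, and so do (2) and (3) when $r$ is nonempty. When $r$ is empty, (2) reduces to (5), and (3) reduces to (7). The two sides of (5) become equal.

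The right side of (4) becomes $\Phi(x^F;r)$. The left side is at least this value: by (2) if $r$ begins with $\mathsf b$, by (4) if it begins with $\mathsf f$, and trivially if it is empty.

*A transition occurs.* Give the machines common to both sides the same transitions. We keep the names $x,r,r'$ for their updated states. Newly hidden common machines form a block $z$ of $\mathsf b$'s at the tail.

The differences in (2) and (3) equal $\lambda$ times the expected corresponding differences after the transition.

In (4), give the two displayed free machines the same transition. If they stay free, use (4). Otherwise we compare $rz\mathsf b$ with $\mathsf b rz$ and use (2).

In (5), give the two displayed free machines the same transition, and let both displayed busy machines move to the same state $c$. If the free machines stay free, we compare $\Phi(x^F;c\,rz)$ with $\Phi(x;\mathsf f\,r\,c\,z)$. For $c=\mathsf b$ this is (5), and for $c=\mathsf f$ it follows from (4) and (2). If they become busy, we compare the words $c\,rz\mathsf b$ and $\mathsf b\,r\,c\,z$. These coincide for $c=\mathsf b$, and (2) applies for $c=\mathsf f$.

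In (6), since $q_2\le q$, we can couple the extra machines so that the right one turns internally busy whenever the left one does. In that case the sides differ only in $d$, which is larger on the left. In every other case, the left side is at least $\Phi(x^F;rz)$, by (6) or monotonicity in $d$, and the right side is at most this value, by (7). ∎

**Theorem 1.** *For reporting machines, and for every $N$, every schedule and every time, the number of jobs accepted by round robin stochastically dominates the number accepted by any other policy.*

**Proof:** Condition on the schedule and fix $\varphi$. Given the server's history, the hidden machines are independent. Let $\Phi(x;p)$ be the average of $\Phi(x;r)$ when their probabilities of being free are $p_1,p_2,\ldots$

Round robin keeps $p$ nonincreasing. Indeed, a transition applies the increasing map $p\mapsto q_0+\lambda p$, and machines join the tail with probability $0$ of being free.

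We argue backward, assuming that round robin is optimal after the current event for every nonincreasing $p$. At a job arrival, accepting is optimal by (6).

At a sampling opportunity, sampling machine $j$ has the value of $\Phi$ with $p_j$ moved to the head. Exchanging adjacent entries $p_i\ge p_j$ lowers $\Phi$ by $p_i-p_j$ times an average of the differences in (2). Hence sampling the head is best. It is also no worse than not sampling, by (4) if the head is free and by (2) if it is busy.

Thus round robin maximizes $\mathbb E\varphi(d)$ for every nondecreasing $\varphi$. ∎

**Remark 1.** The restriction to attached machines is needed. Take three hidden machines with $p_1>p_2>p_3>0$, and one sample followed by two jobs that may be sent anywhere. Sampling $j\in\{1,2\}$ yields $p_1+p_2+(1-p_j)p_3$ expected acceptances, so the second machine is the better one to sample.

### B. Silent Machines

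The *second-best policy* assigns to the machine with the smallest $y_i$ and samples the machine with the second smallest.

**Theorem 2.** *For silent machines, suppose that*

$$qq_0\ge2(q+4a)^2.\tag{8}$$

*Then the second-best policy minimizes (1) for every $N$, every horizon and every initial $y\in[q,1]^N$.*

Since one policy is optimal for all horizons, it is also optimal for the discounted and long-run average costs. We first set up the dynamic program and prove four lemmas.

Let $s=1-\lambda$ and $[j]=1+\lambda+\cdots+\lambda^{j-1}$. A transition maps a belief $y$ to $\tau y=q+\lambda y$, and we apply $\tau$ to lists entrywise. Thus

$$1-\tau^jy=q_0[j]+\lambda^j(1-y),\qquad v_0:=\tau q=q[2].$$

The machines remain conditionally independent, so the optimal cost is symmetric and satisfies $V_0=0$ and

$$\begin{aligned}V_n(y)={}&\min_i\{y_i+aV_{n-1}(\tau y^{i\to1})\}\\&+\bar a\min_j\{(1-y_j)V_{n-1}(\tau y^{j\to0})+y_jV_{n-1}(\tau y^{j\to1})\},\end{aligned}\tag{9}$$

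where $y^{i\to x}$ is $y$ with entry $i$ replaced by $x$.

**Lemma 2.** *In each coordinate, $V_n$ is nondecreasing and Lipschitz with constant $\Lambda=1/(1-\bar a\lambda)$.*

**Proof:** We use induction on $n$ and fix a coordinate $l$. In the first minimum of (9), the candidate $i=l$ has slope $1$, and the others have slopes in $[0,a\lambda\Lambda]\subset[0,1]$. Every candidate in the second minimum has slopes in $[0,\lambda\Lambda]$. Finally, $1+\bar a\lambda\Lambda=\Lambda$. ∎

Call a list *sorted* if it is nondecreasing with entries in $[q,1]$. For arbitrary lists define $W_0=0$, $U_n=W_{n-1}\circ\tau$ and $W_n=J_n+\bar aS_n$, where

$$\begin{aligned}J_n(y)&=y_1+aU_n(y_2,\ldots,y_N,1),\\S_n(y)&=(1-y_2)U_n(0,y_1,y_3,\ldots,y_N)+y_2U_n(y_1,y_3,\ldots,y_N,1).\end{aligned}$$

These updates keep a sorted list sorted. Hence, on sorted lists, $W_n$ is the cost of the second-best policy.

All these functions are affine in each coordinate. For such a function $H$ and a list $r$ of length $N-2$, put

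$$\Delta_kH(r)=H(r_1,\ldots,r_{k-1},1,0,r_k,\ldots)-H(r_1,\ldots,r_{k-1},0,1,r_k,\ldots).$$

Replacing $(x,x')$ by $(x',x)$ in positions $k,k+1$ increases $H$ by $(x'-x)\Delta_kH(r)$. Write $D^n_k=\Delta_kW_n$, and let $r^{(j)}$ be $r$ without entry $j$. For sorted $(u,r)$ and $(u,v,r)$, respectively, of length $N-1$, and for $w\in[0,1]$, define

$$\begin{aligned}Q^n(u;w;r)&=\sum_j(w-r_j)^+D^n_{j+1}(u,r^{(j)}),\\R^n(u,v;w;r)&=\sum_j(w-r_j)^+D^n_{j+2}(u,v,r^{(j)}).\end{aligned}$$

These are the extra costs of placing $w$ in position 2 or 3 instead of inserting it into $r$ in order.

Let $\sigma r=(\tau r^{(1)},\tau1)$ and $\tilde r=(\tau r,\tau1)$. Direct substitution gives

$$\Delta_1J_n(r)=1-a\big(U_n(1,r,1)-U_n(0,r,1)\big),\tag{10}$$
$$\Delta_kJ_n(r)=a\lambda D^{n-1}_{k-1}(\sigma r),\quad k\ge2,\tag{11}$$
$$\Delta_1S_n(r)=Q^{n-1}(q;\tau1;\tau r),\tag{12}$$
$$\Delta_2S_n(u,r)=\lambda uD_1^{n-1}(\tilde r)-R^{n-1}(q,\tau u;\tau1;\tau r),\tag{13}$$
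$$\Delta_kS_n(u,v,r)=\lambda(1-v)D_k^{n-1}(q,\tau u,\tau r)+\lambda vD^{n-1}_{k-1}(\tau u,\tilde r),\quad k\ge3.\tag{14}$$

For (13), add and subtract $U_n(0,u,r,1)$ in $U_n(u,0,r,1)-U_n(0,u,1,r)$. From the definitions, (11) and (14),

$$Q^n(u;w;r)=(w-r_1)^+D_2^n(u,r^{(1)})+R^n(u,r_1;w;r^{(1)}),\tag{15}$$

$$\begin{aligned}R^n(u,v;w;r)={}&aQ^{n-1}(\tau v;\tau w;\tilde r)+\bar avQ^{n-1}(\tau u;\tau w;\tilde r)\\&+\bar a(1-v)R^{n-1}(q,\tau u;\tau w;\tau r).\end{aligned}\tag{16}$$

Our induction hypothesis is the following.

> $\mathcal H_n$: for all $m\le n$ and all $k$, we have $W_m=V_m$ and $D_k^m\ge0$ on sorted lists.

Assume $\mathcal H_{m-1}$ and let $r$ be sorted. The affine function $x\mapsto U_m(x,r,1)$ equals $V_{m-1}(\tau x,\tilde r)$ on $[0,q]$. By Lemma 2 its slope lies in $[0,\lambda\Lambda]$. With $\chi=s/(s+a)\le1-a\lambda\Lambda$, equations (10) and (12) give

$$\chi\le\Delta_1J_m(r)\le D_1^m(r)\le1+Q^{m-1}(q;\tau1;\tau r).\tag{17}$$

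The main task is to show that (13) is nonnegative. Its first term is the cost of wasting a sample now, and its second term is the cost of wasting one later.

Put $g=q+\frac32a$ and $\gamma=g^2/q\ge g$. Condition (8) implies

$$q_0\ge2\gamma,\qquad s\ge3\gamma,\qquad a\le q_0/32,\qquad \chi qq_0\ge2g^2+2(g^2-\chi q^2).\tag{18}$$

The first three follow by expanding (8). For the last, use $\chi\ge3g/(3g+a)$ and $qq_0+2q^2\ge4g^2+\frac43ag$. In particular, $g[j]\le1/3$ for all $j$. We also use the elementary inequality

$$(1-x)(w-x')^+\le(w-x)^+(1-x'),\qquad x\le x'\le1,\quad w\le1.\tag{19}$$

For a sorted list $r$, define

$$\alpha_j(w,r)=\lambda^{j-1}(w-r_j)^+\prod_{i<j}\tau^{i-1}r_i,\qquad A(w,r)=\sum_j\alpha_j(w,r).$$

Consider independent trials in which trial $i$ fails with probability $\tau^{i-1}r_i$. Then $\alpha_j$ is at most the probability that the first success occurs at $j$, so $A\le1$. The function $A$ will be our potential. Finally, define

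$$Z(r)=\tfrac32g\sum_k\alpha_k(\tau1,\tau r)[k]\le\tfrac12,$$

$$\bar Q(u;w;r)=\lambda\sum_j\alpha_j(w,r)\big(\lambda^{j-1}(u-q)+g[j]\big)\big(1+Z(\sigma^jr)\big).$$

The function $\bar Q$ is affine and nondecreasing in $u$. Moreover, $\bar Q(q;w;r)\le\lambda/2$ and $\bar Q(q;\tau1;\tau r)\le Z(r)$.

**Lemma 3.** *Under (8) and $\mathcal H_n$, we have $Q^m\le\bar Q$ for all $m\le n$.*

**Proof:** We use induction on $m$, with $Q^0=0$. If $w\le r_1$, both sides vanish, so let $c=w-r_1>0$. Substitute (11), (13) and (16) into (15). The terms containing $R^{m-1}$ are

$$\bar a\big[(1-r_1)R^{m-1}(q,\tau u;\tau w;\tau r^{(1)})-cR^{m-1}(q,\tau u;\tau1;\tau r^{(1)})\big].$$

This is nonpositive term by term, by (19) and $D^{m-1}\ge0$. By (17) and the induction, $D_1^{m-1}(\sigma r)\le1+Z(\sigma r)$. With $\hat u=a+\bar au$, we obtain

$$Q^m(u;w;r)\le c\lambda\hat u\big(1+Z(\sigma r)\big)+a\bar Q(\tau r_1;\tau w;\sigma r)+\bar ar_1\bar Q(\tau u;\tau w;\sigma r).$$

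Since $\tau r_1=r_1\tau1+(1-r_1)q$ and $\bar Q$ is affine, the last two terms equal

$$r_1\bar Q(\tau\hat u;\tau w;\sigma r)+a(1-r_1)\bar Q(q;\tau w;\sigma r).$$

By (19), the second of these is at most $ac\,\bar Q(q;\tau1;\sigma r)\le ac\lambda/2$. As $\hat u+a/2\le(u-q)+g$, the terms proportional to $c$ are bounded by the $j=1$ term of $\bar Q(u;w;r)$.

Next, $r_1\alpha_j(\tau w,\sigma r)=\alpha_{j+1}(w,r)$, where the last such term is zero, and

$$\lambda^{j-1}(\tau\hat u-q)+g[j]\le\lambda^j(u-q)+g[j+1].$$

Hence $r_1\bar Q(\tau\hat u;\tau w;\sigma r)$ is bounded by the remaining terms of $\bar Q(u;w;r)$. ∎

The next lemma shows that the decrease of the potential in one slot pays for the cost incurred in that slot. Let $\beta=a+\bar av_0$.

**Lemma 4.** *Under (8), for sorted $r$ of length $N-3$ and $w\in[0,1]$,*

$$a\bar Q(\tau v_0;\tau w;\tilde r)+\bar av_0\bar Q(v_0;\tau w;\tilde r)\le\lambda\chi q\big[A(w,r)-(1-\beta)A(\tau w,\tau r)\big].\tag{20}$$

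**Proof:** Write $\alpha'_j=\alpha_j(\tau w,\tau r)$ and $Z_j=Z(\sigma^j\tilde r)$. The last entry of $\tilde r$ contributes no term to the sums on the left.

*Step 1: the decrease of the potential.* Let $z_j=\tau^{j-1}r_j$ and $c_j=\lambda^{j-1}(w-r_j)^+$. Define

$$T_j=c_j+z_jT_{j+1},\qquad T'_j=\lambda c_j+(\tau z_j)T'_{j+1},\qquad T_{N-2}=T'_{N-2}=0.$$

Then $T_1=A(w,r)$ and $T_1'=A(\tau w,\tau r)$. Since $z_j-\tau z_j=q_0z_j-q(1-z_j)$,

$$T_j-T'_j=q_0T_j+q\big(c_j-(1-z_j)T_{j+1}\big)+(\tau z_j)(T_{j+1}-T'_{j+1}).\tag{21}$$

Fix $j$. Let $h_i=\tau^{j-1}r_{j+i}$ while $j+i\le N-3$, and $h_i=1$ afterwards. Let $K$ be the index of the first success in independent trials with failure probabilities $\zeta_i=\tau^ih_i$. It is finite almost surely. Put $Y_j=\mathbb E\,[K]$, the mean of $1+\lambda+\cdots+\lambda^{K-1}$. We have

$$T_{j+1}=\sum_i\lambda^i(\tau^{j-1}w-h_i)^+\,\mathbb P(K\ge i).$$

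Apply (19), with $z_j\le h_i$, and use $\lambda^i(1-h_i)=1-\zeta_i-q_0[i]$. This gives

$$(1-z_j)T_{j+1}\le c_j\Big(1-q_0\,\mathbb E\sum_{i\le K}[i]\Big)\le c_j\big(1-\tfrac12q_0Y_j^2\big).$$

The last step uses $[i]\ge(i/K)[K]$ for $i\le K$, then $K\ge[K]$ and Jensen's inequality.

Backward induction in (21) now gives $T_j\ge T'_j+q_0T_j\ge(1+q_0)T'_j$. Unroll (21), and use $\sum_jT'_j\prod_{i<j}\tau z_i=\sum_jj\alpha'_j$ and $c_j\prod_{i<j}\tau z_i\ge\alpha'_j$. We obtain

$$A(w,r)-A(\tau w,\tau r)\ge\sum_j\alpha'_j\big(q_0(1+q_0)j+\tfrac12qq_0Y_j^2\big).$$

By the last inequality of (18), together with $\beta\ge q[2]$ and $[2]\le2$, the right side of (20) is at least

$$\lambda g^2\sum_j\alpha'_j\big(2(1+q_0)j+[2]+qY_j^2\big).\tag{22}$$

*Step 2: the cost.* The weight $\lambda^{j-1}(u-q)+g[j]$ is at most $g[j+1]$ for $u=v_0$. For $u=\tau v_0$ it is at most $g([j+1]+\lambda^j)\le\frac32g[j+1]$. Since $\frac32a+v_0\le g[2]$, the left side of (20) is at most

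$$\lambda g^2\sum_j\alpha'_j\,[2][j+1](1+Z_j).\tag{23}$$

To bound $Z_j$, let $r^*=\sigma^j\tilde r$. Let $K^*$ be the first success in trials with failure probabilities $\tau^kr_k^*$, continued by $\zeta_k$ beyond the end of the list. Then $Z_j\le\frac32g\,\mathbb E\,[K^*]$.

If $j+k\le N-3$, then $\tau^kr^*_k=\tau^2\zeta_k\le\zeta_k+v_0(1-\zeta_k)$. Otherwise the failure probability is at most $\zeta_k$. We can therefore couple the trials so that $\mathbb P(K^*>K)\le v_0$. Since $[K^*]\le1/s$ and $v_0/s\le2/3$,

$$Z_j\le\tfrac32g\big(Y_j+\tfrac23\big).\tag{24}$$

*Step 3: the comparison.* Let $L=[j]\ge1$, so that $[j+1]=1+\lambda L$. By (22) and (23), it suffices to show

$$[2][j+1]Z_j-qY_j^2\le2(1+q_0)j-\lambda[2]L.\tag{25}$$

Put $\theta=[2]/2\le1$ and $M=3(L+1)$. By (24), the left side of (25) is at most $\theta Mg(Y_j+\frac23)-qY_j^2$. Maximizing over $Y_j$ and using $g\le\gamma$, this is at most

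$$\theta\gamma\big(\tfrac14M^2+\tfrac23M\big)=\theta\gamma\big(\tfrac94L^2+\tfrac{13}2L+\tfrac{17}4\big).$$

For the right side, we have $j-L=s\sum_{i<j}[i]\ge\frac12sL(L-1)$ and $2-\lambda[2]=s(2+\lambda)$. By (18), the right side of (25) is therefore at least

$$sL(L+1+\lambda)+2q_0L\ge\theta\gamma(3L^2+10L).$$

The difference of the two bounds is $\frac14\theta\gamma(L-1)(3L+17)\ge0$. ∎

**Lemma 5.** *Under (8) and $\mathcal H_n$, for $m\le n$ and sorted $(q,v,r)$ with $v\ge v_0$,*

$$R^m(q,v;w;r)\le\lambda\chi qA(w,r)+\chi(v-v_0).$$

**Proof:** We use induction on $m$, with $R^0=0$. By (16), Lemma 3 and the induction, $R^m(q,v;w;r)$ is at most

$$a\bar Q(\tau v;\tau w;\tilde r)+\bar av\bar Q(v_0;\tau w;\tilde r)+(1-\beta)\lambda\chi qA(\tau w,\tau r).$$

At $v=v_0$, this is at most $\lambda\chi qA(w,r)$ by Lemma 4. It is affine in $v$, with slope at most $\frac32a+\frac12$. By (18), this slope is less than $32/33\le\chi$. ∎

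**Proof of Theorem 2:** $\mathcal H_0$ is trivial. Assume $\mathcal H_{n-1}$. On sorted lists, (10) is nonnegative by (17), and (11), (12) and (14) are nonnegative by the hypothesis.

The quantity (13) vanishes for $n=1$. For $n\ge2$, we use (17), Lemma 5, $A\le1$ and $\tau u-v_0=\lambda(u-q)$ to obtain

$$\Delta_2S_n(u,r)\ge\lambda\chi u-\lambda\chi q-\chi\lambda(u-q)=0.$$

Thus every $\Delta_kJ_n$ and $\Delta_kS_n$, and hence every $D_k^n$, is nonnegative on sorted lists.

Let $y$ be sorted. By $\mathcal H_{n-1}$, candidate $i$ in the first minimum of (9) equals $J_n$ with $y_i$ moved to position 1. Candidate $j$ in the second minimum equals $S_n$ with $y_j$ moved to position 2.

Each such move is a sequence of adjacent interchanges that put a larger entry before a smaller one, while the other entries remain sorted. None of them lowers $J_n$ or $S_n$. So $i=1$ and $j=2$ attain the minima, $W_n(y)=V_n(y)$, and $\mathcal H_n$ holds. ∎

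Next, we show that a condition like (8) cannot be avoided.

**Theorem 3.** *Suppose that $qq_0<(q+a)(2q+a)$, and multiply $(q,q_0,a)$ by a sufficiently small $\epsilon>0$. Then, for all large $n$ and all $N\ge n+4$, the second-best policy started from stationary beliefs is not optimal for horizon $n+2$.*

**Proof:** Let $\bar y=1-\pi$, the fixed point of $\tau$. Since $W_m$ depends only on its first $m$ entries, machines moved to the tail play no role. The function $w_m(u,v)=W_m(u,v,\bar y,\ldots,\bar y)$ therefore satisfies

$$w_m(u,v)=u+aw_{m-1}(\tau v,\bar y)+\bar a(1-v)w_{m-1}(q,\tau u)+\bar avw_{m-1}(\tau u,\bar y).$$

Let $X=\partial_uw_m(\cdot,\bar y)$, $B=\partial_vw_m(q,\cdot)$ and $C=\partial_u\partial_vw_m$. Let $\kappa$ be the derivative of $W_m(q,v_0,\cdot,\bar y,\ldots)$ in its third entry. With primes denoting horizon $m-1$,

$$\begin{aligned}X&=1+\bar a\lambda(\bar yX'+\pi B'),\qquad C=\bar a\lambda(X'-B'),\\B&=\lambda\big((a+\bar aq)X'+\bar a\lambda\bar yB'\big),\\\kappa&=\lambda\big(a(B'+\lambda v_0C')+\bar av_0(B'+\lambda qC')+(1-\beta)\kappa'\big).\end{aligned}$$

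The recursion for $(X,B)$ is a contraction in the maximum norm, and so is that for $\kappa$. Hence all four quantities converge as $m\to\infty$. As $\epsilon\to0$, their limits satisfy $X,C\to1/\pi$ and $B\sim(q+a)/\pi^2$. Also $\beta\sim2q+a$, so

$$D_1=X-\bar yC-B+qC\to1,\qquad \pi\kappa\sim\frac{(2q+a)(q+a)/\pi+2q(q+a)}{s+2q+a}.$$

Since $s=q_0/\pi$, the last fraction exceeds $q$ exactly when $(2q+a)(q+a)+\pi aq>qq_0$, which holds by assumption. By (13), for small $\epsilon$ and large $n$,

$$\Delta_2S_n(q,\bar y,\ldots,\bar y)=\lambda(qD_1-\pi\kappa)<0.$$

Thus, at the list $(q,v_0,\bar y,\ldots,\bar y)$, sampling the third machine once is a strict improvement. The second-best policy reaches this list after two successful samples, an event of positive probability. ∎

Finally, we apply these results to the model of [11]. There, one channel is probed every $T$ slots, and the best channel is used until the next probe.

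**Corollary 1.** *Consider $N\ge3$ identical, independent, positively correlated ON/OFF channels, started in stationarity, with ON probability $\pi$. If $\pi\ge2/3$, probing the second-best channel is optimal for every $N$ and $T$, for every finite number of probing intervals, and in the long run. For finite horizons, $2/3$ cannot be replaced by a smaller constant.*

**Proof:** Let $q,q_0$ be the $T$-step transition probabilities, which leaves $\pi$ unchanged. The expected outage in a probing interval is an increasing affine function of the smallest OFF probability after the probe. So is the next cost in (1) when $a=0$. The two problems therefore have the same optimal policies. At $a=0$, the conditions of Theorems 2 and 3 read $\pi\ge2/3$ and $\pi<2/3$. ∎

## IV. Numerical Results

We evaluate the two load conditions for $q_0\ge2q$. By Theorem 2, the second-best policy is optimal for all $N$ when $a\le a_l$. By Theorem 3, it fails for slow machines and large $N$ when $a>a_u$. Here

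$$a_l=\tfrac14\big(\sqrt{qq_0/2}-q\big),\qquad a_u=\tfrac12\big(\sqrt{q^2+4qq_0}-3q\big).$$

| $q_0/q$ | 2 | 8 | 32 | 200 |
|---|---|---|---|---|
| $a_l/q$ | 0 | 0.25 | 0.75 | 2.25 |
| $a_u/q$ | 0 | 1.37 | 4.18 | 12.65 |

Since $(q+6a)(2q+6a)\ge2(q+4a)^2$, we always have $a_u\le6a_l$. For slow machines that are mostly free, the critical load is therefore of order $\sqrt{qq_0}$, the geometric mean of the two internal transition probabilities. Above it, the server gains by searching for a third free machine while it still knows two.
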